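# Every Training Algorithm Has a Robustified Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilyas et al. (2019) proposed that adversarial vulnerability is a property of the training data, so that standard training on a suitably "robustified" dataset should yield a robust model. The empirical evidence has since been contested, and proofs have been confined to convex learners. We show that robustified datasets exist for arbitrary training algorithms, with no convexity or convergence assumption. Given a sample of size polynomial in the dimension and the model's statistical capacity, one can perturb each input within the threat model, keeping its label, so that the *robust test loss* essentially does not exceed the *standard training loss*. For continuous deterministic training this holds against all attacks. For randomized training it holds against all attacks that do not know the seed. That restriction is necessary in general, but disappears for ensembles and wide mean-field networks. Finding the dataset takes polynomially many retrainings for stable regularized minimizers, and is PPAD-hard in general.

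## 1 Introduction

Neural networks can be fooled by small perturbations of their inputs [Sze+14], and the usual remedy is to change the training algorithm [Mad+18]. Ilyas et al. [Ily+19] argued that one could change the data instead. They attributed adversarial examples to predictive but brittle features, and built a version of CIFAR-10 on which ordinary training gave non-trivial robustness.

Whether this is possible in general has remained unclear. Tsilivis, Su and Kempe [TSK22] posed the question as an optimization over datasets. They found that both their own datasets and that of [Ily+19] fail under adaptive attacks of sufficient size (see also [Cra+26]). Wu et al. [Wu+22] proved that robustified data exist for a linear SVM on a product distribution. They also noted the basic obstacle: training on the adversarial examples of one model produces a *different* model, with new adversarial examples.

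In this work we resolve this circularity. The central statement is:

> *Whatever the training algorithm, there is a training set made up almost entirely of worst-case perturbations for the model trained on that very set.*

On such a set, fitting the data and being robust are the same thing. We construct:

1. **An exact robustified dataset (Theorem 1).** For any continuous procedure that trains $P$ parameters, all but $P$ training examples can be made exact worst-case perturbations for the resulting model. The number $P$ is optimal.
2. **A robustified dataset for any width and any randomness (Theorem 2, the main result).** The parameter count can be replaced by the Rademacher complexity used in standard generalization bounds, and the guarantee holds on unseen data.

We then examine the limits of the approach: which adversarial examples no dataset can remove, and when the dataset can be computed.

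## 2 The Robustification Problem

**Setup.** Examples $z=(x,y)$ are drawn from a distribution $\mathcal D$, with $x\in\mathbb R^d$ and $y$ in a finite set. The threat model is the ball $\Delta=\{u:\|u\|\le\varepsilon\}$ of an arbitrary norm. Write $z+u=(x+u,y)$. For $S=(z_1,\dots,z_n)$ and $\delta\in\Delta^n$, write $S+\delta=(z_i+\delta_i)_{i\le n}$.

We identify a model with its loss function $h(z)\in[0,1]$, assumed $L$-Lipschitz in $x$. A clipped margin loss, which dominates the classification error, is the typical example. The standard and robust losses are

$$\mathcal L_S(h)=\frac1n\sum_i h(z_i),\qquad \mathcal R_S(h)=\frac1n\sum_i\max_{u\in\Delta}h(z_i+u),\qquad \mathcal R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\max_{u\in\Delta}h(z+u).$$

**Learners.** A learner is any measurable map from a dataset $S$ and a random seed $\omega$ to a model $h_{S,\omega}$. It may train on a different loss, and it need not minimize anything. Its *mean model* is $\bar h_S=\mathbb E_\omega h_{S,\omega}$.

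**Features and bugs.** The expected white-box loss splits into two non-negative parts:

$$\mathbb E_\omega\mathcal R_{\mathcal D}(h_{S,\omega})=\mathcal R_{\mathcal D}(\bar h_S)+b(S).\tag{1}$$

- The **transfer loss** $\mathcal R_{\mathcal D}(\bar h_S)$ is the largest expected loss achievable by an adversary who knows everything except the seed. This adversary may train any number of surrogate models on $S$.
- The **bug term** $b(S)$ is what the adversary gains by seeing the particular run. It is zero for deterministic learners.

**Continuity.** A learner is *continuous* if $\bar h_S(z)$ is continuous in the inputs of $S$ for each $z$. This covers any fixed number of steps of SGD or Adam on a smooth network, with a fixed or random seed. Moreover, *every* learner becomes continuous if it first adds Gaussian noise of arbitrarily small variance to its training inputs, since a Gaussian convolution of a bounded function is continuous.

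**Remark.** The split (1) follows [Ily+19] and [Nak19] in using transferability to separate features from bugs. It is an operational distinction: a weakness shared by all runs counts toward the transfer loss, even if the architecture contributes to it.

## 3 Robustified Datasets Exist

The natural plan is to find a fixed point of "train, then attack". However, the optimal attack on a non-convex model jumps as the model varies, and an exact fixed point need not exist. We get around this by making the attacks on different examples jump *at different models*.

### 3.1 A training set can consist of its own adversarial examples

**Theorem 1 (Exact robustification).** *Let $h_\theta(z)$ be jointly continuous in $\theta\in\mathbb R^P$ and $x$. Fix $S$, and let $\delta\mapsto\theta(S+\delta)$ be any continuous training procedure. Then there is $\delta\in\Delta^n$ such that $\theta=\theta(S+\delta)$ satisfies*

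$$h_\theta(z_i+\delta_i)=\max_{u\in\Delta}h_\theta(z_i+u)\quad\text{for all but at most }P\text{ indices }i.$$

*In particular, $\mathcal R_S(h_\theta)\le\mathcal L_{S+\delta}(h_\theta)+P/n$. Both bounds are attained for every $P\le n$.*

Since $\mathcal L_{S+\delta}\le\mathcal R_S$ always holds, every competitor $h'$ satisfies

$$\mathcal R_S(h_\theta)-\mathcal R_S(h')\le\mathcal L_{S+\delta}(h_\theta)-\mathcal L_{S+\delta}(h')+P/n .$$

Standard training therefore solves the min-max problem of [Mad+18] as well as it solves its own problem, up to $P/n$. When $P$ exceeds $n$, one can repeat each example $P+1$ times. Then every original example has a copy that is an exact worst case.

### 3.2 Statistical capacity suffices

Theorem 1 needs more examples than parameters. It also does not cover randomized training, whose mean model ranges over an infinite-dimensional set. The main result removes both restrictions.

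Say that a class $\mathcal H$ of models has *capacity* $C\ge1$ if, for all $M$ and all $z_1,\dots,z_M\in\operatorname{supp}\mathcal D+\Delta$,

$$\mathbb E_{\sigma\in\{\pm1\}^M}\sup_{h\in\mathcal H}\frac1M\sum_i\sigma_ih(z_i)\le\sqrt{C/M}.$$

A bounded Lipschitz parametrization gives $C=O(P)$ up to a logarithm. For deep ReLU networks with bounded inputs and Frobenius norms, $C$ is independent of the width [GRS18]. Throughout, $\gamma\in(0,1/2]$ and

$$k=1+d\log(1+2L\varepsilon/\gamma).$$

**Theorem 2 (Robustness from data alone).** *There is an absolute constant $c$ with the following property. Let $\mathcal H$ have capacity $C$, and let $n\ge c\,Ck^2(k+\log n)^2/\gamma^5$. With probability at least $1-e^{-2\gamma^2n}$ over $S\sim\mathcal D^n$, for every continuous learner with outputs in $\mathcal H$ there is $\delta\in\Delta^n$ such that*

$$\mathcal R_{\mathcal D}(\bar h_{S+\delta})\ \le\ \mathbb E_\omega\,\mathcal L_{S+\delta}(h_{S+\delta,\omega})+9\gamma .$$

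The right side is the ordinary training loss. The left side is measured on the original distribution, against a computationally unbounded adversary who sees the robustified dataset. For a deterministic learner it is the full white-box loss. The dataset keeps its size and labels, and nothing is changed at test time.

In the vocabulary of [Ily+19], take $h=(1-yf(x))/2$ for a feature $f$ with values in $[-1,1]$. Then the mean learned feature is as *robustly useful* on $\mathcal D$ as it is *useful* on $S+\delta$, up to $18\gamma$.

One dataset can also serve $r$ learners at once, for instance $r$ architectures. The sample size and the training-loss term are then multiplied by $r$ (Appendix A.2).

### 3.3 Transferability can be removed at any sample size

In [Ily+19], adversarial examples are said to transfer between models trained on independent samples because they exploit the data distribution. For this form of transfer, no capacity bound is needed.

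**Theorem 3 (No transfer).** *Let $\mathcal D$ have compact support. For every continuous learner and every $n$, there is a distribution $\mathcal D_R$, obtained from $\mathcal D$ by a randomized label-preserving perturbation in $\Delta$, such that $g=\mathbb E_{S\sim\mathcal D_R^n}\bar h_S$ satisfies*

$$\mathcal R_{\mathcal D}(g)=\mathbb E_{z\sim\mathcal D_R}\,g(z).$$

Thus no attack that is independent of the sample and the seed can raise the loss above the learner's ordinary test loss on $\mathcal D_R$.

## 4 The Limits of Robustification

**(1) Bugs can survive every dataset.** Theorem 2 cannot hold for the white-box loss of all randomized learners. Let $e$ be a linear functional of dual norm one. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz and 1-periodic, with $\psi(0)=1$ and a small mean $\alpha$. Given any learner, replace its output $h$ by

$$\max\{h(z),\ \psi(e(x)/2\varepsilon+U)\},\qquad U\sim\mathrm{Unif}[0,1].$$

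For a margin loss, this shrinks the classifier's output to zero on thin random slabs. The mean model grows by at most $\alpha$ at every point. Yet every ball $x+\Delta$ contains a point of loss one, whatever the training set.

**(2) Bugs average out.** The bug term is small when no single random choice matters much. This holds for ensembles, and for single networks in the mean-field (feature-learning) regime.

A *mean-field network* has units $w=(w_1,\dots,w_m)$, a twice differentiable training loss $\ell(w;z)$, and an evaluation loss $h_w$ that is $(B/m)$-Lipschitz in each $w_j$. We require, for all $w$ and $z$,

$$|\nabla_j\ell|\le \frac Bm,\qquad \|\nabla_j\nabla_l\ell\|\le \frac B{m^2}+\frac Bm\mathbf 1\{j=l\}.$$

By the chain rule, this includes residual networks of any fixed depth whose equal-width blocks are $x\mapsto x+\operatorname{avg}_j\phi(x,w_j)$, when $\phi$ and the final loss have bounded first and second derivatives. The constant $B$ does not depend on the width.

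The units are initialized independently in a set of diameter one. Training runs $T$ steps of SGD, $w\leftarrow w-\alpha m\nabla\ell(w;z_I)$, with independent uniform indices $I$. Put $t=\alpha T$.

**Theorem 4 (Fresh seeds).** *For every dataset $S$:*

*(a) the average of the losses of $m$ independent runs of any learner has $b(S)\le\gamma+\sqrt{k/2m}$;*

*(b) a single mean-field network has $b(S)\le\gamma+Be^{2Bt}\sqrt{k\,(1/m+4B^2\alpha t)/2}$.*

A plurality vote errs only where at least half of its members err. So if the loss dominates the classification error, a vote of $\lceil k/\gamma^2\rceil$ runs on the *one* dataset of Theorem 2 has expected white-box error at most twice the training loss plus $22\gamma$.

In (b), each unit moves by at most $Bt$, so the capacity is bounded and Theorem 2 applies whenever $\nabla\ell$ is continuous in $x$. Fix the horizon $t$, and take the width large and the step size small enough. Then one network, trained from a fresh initialization with a fresh data order, has expected white-box test loss at most its training loss plus $11\gamma$.

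**(3) Stable learners are easy to robustify.** Call a learner a *$\beta$-stable minimizer* if two conditions hold:

- it returns a minimizer of $\sum_ih_\theta(z_i)+\Omega(\theta)$ over some set, for a regularizer $\Omega$ that does not depend on the data;
- replacing one example changes its output by at most $\beta$ at every point.

No convexity is required. For instance, the mean model of a Gibbs posterior $\propto\pi(w)e^{-\lambda\sum_ih_w(z_i)}$ over any network is a $\lambda$-stable minimizer.

**Theorem 5 (Attack and retrain).** *Given a $\beta$-stable minimizer and an attack oracle with additive error $\beta$, at most $n/\beta$ retrainings produce a $\delta$ such that every $\delta_i$ is within $4\beta$ of the worst case for the model trained on $S+\delta$.*

**(4) General learners are hard to robustify.** Consider $n$ examples $x=(y,0)\in\mathbb R^{1+d}$, half with each label $y=\pm1$. The threat model is $\ell_2$ with $\varepsilon=1/2$, and the models are

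$$f_\theta(x_0,x')=x_0-8\sum_{b\in\{0,1\}}\operatorname{ReLU}\big(\langle\theta_b,x'\rangle-\tfrac14\big).$$

The task is trivial, since $\theta=0$ is perfectly robust.

**Theorem 6 (Hardness).** *Let $d$ be a perfect square and $4d<n\le e^{d/100}$. Suppose we are given a continuous polynomial-time learner for these models that fits every $S+\delta$ with margin $1/2$. Then some $\delta$ gives robust error zero, but it is PPAD-hard to find a $\delta$ that gives robust error below $1/2$.*

The hard learner is exponentially sensitive to its data, in contrast to the learners of Theorem 5.

## 5 Related Work

**Robustness from data.** The closest works are [Ily+19], [TSK22] and [Wu+22], discussed above. When training is a convex problem, minimax duality supplies a least favorable distribution; see [FN24] for the class of all measurable predictors. Duality does not apply to a learner that stops early or finds a local minimum.

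**Reductions to standard learning.** The reductions of [FMS15] and [MHS20] call a standard learner on many adaptively chosen datasets and combine the outputs. Here there is one static dataset. For deterministic and mean-field learners there is also just one model.

**Fixed points.** A dataset that responds to the model trained on it resembles a performatively stable point [Per+20], and Theorem 3 is a direct use of [Gli52]. Theorem 1 is a nonlinear relative of the Shapley–Folkman lemma [Sta69] and its applications to aggregative games [LOW20]. Those results need the aggregate to be a sum of individual contributions, whereas the trained parameters here are an arbitrary continuous function of the data.

**Borrowed tools.** The staggered grids in Theorem 1 come from work on Hilbert's thirteenth problem [Ost65]. The exponential shifts in Theorem 2 come from [KV05, MPX13]. Self-averaging of mean-field networks is well known [MMN18]. Theorem 6 follows the idea of [Gao+24] that very weak fixed points can be made hard by repeatedly embedding a planar instance. We implement it as a continuous form of pipage rounding [AS04].

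## 6 Conclusion

The thesis that robustness can be a property of the dataset holds for arbitrary training algorithms. Small label-preserving changes to the data bring the transferable vulnerability down to the training loss. What remains depends on the seed: data cannot always remove it, but averaging does.

These are existence results, apart from Theorem 5. The dataset depends on the learner, and the guarantee is useful only when the learner fits that dataset. We do not analyze the representation-inversion heuristic of [Ily+19], and the exponents in Theorem 2 are probably not optimal. It remains open whether robustified datasets for SGD on practical networks can be found efficiently.

## A Proofs

### A.1 Exact robustification (Theorem 1)

The set $K=\{\theta(S+\delta):\delta\in\Delta^n\}$ is compact. Distances in $\mathbb R^P$ are measured in $\ell_\infty$.

**Staggered walls.** Fix $a>0$. For $i\in[n]$, let

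$$W_i=\{\theta:\ \theta_l\in a(i+n\mathbb Z)\text{ for some }l\le P\}.$$

The complement of $W_i$ is a disjoint union of open cubes of side $na$. The sets $a(i+n\mathbb Z)$ are disjoint subsets of $a\mathbb Z$, so each coordinate of $\theta$ is at distance less than $a/2$ from at most one of them. Hence, for every $\theta$,

$$\#\{i:\operatorname{dist}(\theta,W_i)<a/2\}\le P.\tag{2}$$

**A continuous attack.** For each cube $Q$ of the complement of $W_i$ that meets $K$, choose $\theta_Q\in Q\cap K$ and a maximizer $u_{i,Q}\in\Delta$ of $h_{\theta_Q}(z_i+\cdot)$. Set

$$s_i(\theta)=\min\{1,\tfrac2a\operatorname{dist}(\theta,W_i)\}\,u_{i,Q}\qquad(\theta\in Q\cap K),$$

and $s_i=0$ on $W_i$. Each $s_i:K\to\Delta$ is continuous. By Brouwer's theorem, the map $\delta\mapsto(s_i(\theta(S+\delta)))_i$ has a fixed point $\delta^a\in\Delta^n$.

Let $\theta=\theta(S+\delta^a)$. By (2), for all but $P$ indices we have $\delta^a_i=u_{i,Q}$ with $\theta\in Q$. For these indices,

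$$h_\theta(z_i+\delta_i^a)\ge\max_uh_\theta(z_i+u)-2\mu(na),$$

where $\mu$ is a common modulus of continuity in $\theta$ of the functions $h_\theta(z_i+u)$ on $K\times\Delta$. Let $a\to0$ along a sequence on which $\delta^a$ converges and the exceptional set is constant. The limit has the required property.

**Optimality.** Take $d=1$, $\varepsilon=1$ and $x_i=4i$. Let $\theta(S+\delta)=(\delta_1,\dots,\delta_P)$. For $|u|\le1$, let $h_\theta(z_i+u)$ equal $\min\{1,|u-\theta_i|\}$ if $i\le P$ and zero otherwise, and interpolate linearly in between. For every $\delta$ the training loss is zero, while each of the first $P$ examples has worst-case loss one. ∎

### A.2 Robustness from data alone (Theorem 2)

Let $\bar{\mathcal H}$ be the set of averages of members of $\mathcal H$; it contains all mean models. Its members are $L$-Lipschitz. It has capacity $C$, because averaging cannot increase the supremum of a linear functional. By equicontinuity, the suprema below can be taken over a countable subfamily.

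Fix a $(\gamma/L)$-net $u_1,\dots,u_N$ of $\Delta$. The volume bound gives $1+\log N\le k$, and

$$\max_{u\in\Delta}h(z+u)\le\max_jh(z+u_j)+\gamma.\tag{3}$$

Call $(h(z_i+u_j))_{i,j}\in[0,1]^{n\times N}$ the *table* of $h$.

**Lemma 1 (Few tables).** *For $\gamma^2/(3k)\le\eta\le1$, the tables of $\bar{\mathcal H}$ have an $\ell_\infty$ $\eta$-cover in $[0,1]^{n\times N}$ of log-size at most $c_1C\eta^{-2}(k+\log n)^2$, where $c_1$ is absolute.*

*Proof.* We use the following bound from [ABCH97]. If a $[0,1]$-valued class has fat-shattering dimension $D$ at scale $\eta/4$, then on any $M$ points it has an $\ell_\infty$ $\eta$-cover of log-size $O((D+1)\log^2(eM/\eta))$.

A set shattered at scale $\eta/4$ has Rademacher average at least $\eta/4$, so $D\le16C/\eta^2$. Take $M=nN$. Since $1/\gamma\le n$, we have $\log(enN/\eta)\le4(k+\log n)$. ∎

**Lemma 2 (A continuous near-optimal attack).** *For every $S\in(\operatorname{supp}\mathcal D)^n$ there is a map $s:\bar{\mathcal H}\to\Delta^n$, depending continuously on the table, such that*

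$$\mathcal R_S(h)\le\mathcal L_{S+s(h)}(h)+5\gamma\qquad\text{for all }h\in\bar{\mathcal H}.$$

*Proof.* Put $\tau=\gamma/k$ and $\eta=\gamma\tau/3$. Let $\xi_{ij}$ be independent exponential variables of mean $\tau$. For a table $A$, define the scores $v_{ij}=A_{ij}+\xi_{ij}$. Let $G_i(A)$ be the difference between the two largest scores in row $i$ (infinite if $N=1$).

*Near-ties are rare for one table.* For every real $a$,

$$\Pr[\xi_{ij}>a+3\eta]\ge e^{-3\eta/\tau}\Pr[\xi_{ij}>a].$$

Condition on the other entries of row $i$. The probability that $j$ leads by more than $3\eta$ is then at least $e^{-\gamma}$ times the probability that it leads. Summing over $j$ gives $\Pr[G_i(A)\le3\eta]\le\gamma$. The rows are independent. By the Chernoff bound, more than $2\gamma n$ rows have $G_i(A)\le3\eta$ with probability at most $e^{-\gamma n/3}$.

*Near-ties are rare for all tables.* By Lemma 1 and the assumption on $n$, there is an $\eta$-cover of log-size at most

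$$9c_1Ck^2(k+\log n)^2/\gamma^4\le(9c_1/c)\,\gamma n.$$

For large $c$, a union bound shows that with probability at least $3/4$ every table in the cover has at most $2\gamma n$ such rows. Moving a table by $\eta$ changes each $G_i$ by at most $2\eta$. On this event,

$$\#\{i:G_i(A)\le\eta\}\le2\gamma n\quad\text{for every table }A\text{ of }\bar{\mathcal H}.\tag{4}$$

*The shifts are small.* We have $\mathbb E\max_j\xi_{ij}\le\tau(1+\log N)\le\gamma$. By Markov's inequality, with probability at least $1/2$,

$$\frac1n\sum_i\max_j\xi_{ij}\le2\gamma.\tag{5}$$

Fix a $\xi$ satisfying both (4) and (5).

*The attack.* Using the scores of the table of $h$, define

$$p_{ij}=\max\{0,\ v_{ij}-\max_lv_{il}+\eta\},\qquad s_i(h)=\frac{\sum_jp_{ij}u_j}{\sum_jp_{ij}}.$$

The denominator is at least $\eta$, so $s_i$ is continuous. It lies in $\Delta$ by convexity. If $G_i>\eta$, then $s_i(h)$ is the net point with the top score, and so

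$$h(z_i+s_i(h))\ge\max_jh(z_i+u_j)-\max_j\xi_{ij}.$$

Average over $i$. The net costs $\gamma$ by (3), the near-ties cost $2\gamma$ by (4), and the shifts cost $2\gamma$ by (5). ∎

**Lemma 3 (Generalization).** *With probability at least $1-e^{-2\gamma^2n}$, every $h\in\bar{\mathcal H}$ satisfies $\mathcal R_{\mathcal D}(h)\le\mathcal R_S(h)+4\gamma$.*

*Proof.* Let $h^\circ(z)=\max_jh(z+u_j)$. Taking row maxima in Lemma 1 gives a $(\gamma/2)$-cover of $\{h^\circ\}$ on $S$, of log-size $K\le(4c_1/c)\gamma^3n$. By Massart's lemma, the Rademacher average of $\{h^\circ\}$ is at most $\gamma/2+\sqrt{2K/n}\le\gamma$.

Symmetrization and McDiarmid's inequality then give $\sup_h(\mathbb E_{\mathcal D}h^\circ-\mathcal L_S(h^\circ))\le3\gamma$ with the stated probability. Conclude by (3) and $\mathcal L_S(h^\circ)\le\mathcal R_S(h)$. ∎

**Proof of Theorem 2.** The event of Lemma 3 does not depend on the learner. For a continuous learner, $\delta\mapsto s(\bar h_{S+\delta})$ is a continuous self-map of $\Delta^n$. Let $\delta$ be a fixed point and $\bar h=\bar h_{S+\delta}$. Then

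$$\mathcal R_{\mathcal D}(\bar h)\le\mathcal R_S(\bar h)+4\gamma\le\mathcal L_{S+\delta}(\bar h)+9\gamma=\mathbb E_\omega\mathcal L_{S+\delta}(h_{S+\delta,\omega})+9\gamma.\qquad∎$$

**Several learners.** Take $r$ blocks of $n$ examples each. Perturb block $a$ by its map from Lemma 2, applied to the mean model of learner $a$ trained on all the blocks. At a fixed point, the transfer loss of learner $a$ is at most $9\gamma$ plus its expected loss on block $a$. The latter is at most $r$ times its expected training loss. The failure probability is at most $re^{-2\gamma^2n}$.

### A.3 No transfer (Theorem 3)

Let $\mathcal Q$ be the set of laws of $(z,u)\in\operatorname{supp}\mathcal D\times\Delta$ with first marginal $\mathcal D$. It is convex and weakly compact. For $q\in\mathcal Q$, let $\mathcal D_q$ be the law of $z+u$, and let $g_q=\mathbb E_{S\sim\mathcal D_q^n}\bar h_S$.

If $q_t\to q$ weakly, then $g_{q_t}\to g_q$ pointwise, by continuity of the learner. The convergence is uniform on compact sets, because all these functions are $L$-Lipschitz. So $U(q',q)=\mathbb E_{\mathcal D_{q'}}g_q$ is jointly continuous and affine in $q'$.

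The correspondence $q\mapsto\arg\max_{q'}U(q',q)$ therefore has nonempty convex values and a closed graph. Any such correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point $q$ [Gli52]. By measurable selection of a maximizing perturbation, $\max_{q'}U(q',q)=\mathcal R_{\mathcal D}(g_q)$. Take $\mathcal D_R=\mathcal D_q$. ∎

### A.4 Fresh seeds (Theorem 4)

Suppose the seed consists of independent pieces, and changing piece $a$ changes $h_{S,\omega}$ by at most $c_a$ at every point. By McDiarmid's argument, $h_{S,\omega}(z)-\bar h_S(z)$ is sub-Gaussian with variance proxy $\frac14\sum_ac_a^2$. By (3) and the maximal inequality,

$$b(S)\le\gamma+\mathbb E_{z,\omega}\max_j(h_{S,\omega}-\bar h_S)(z+u_j)\le\gamma+\sqrt{\tfrac k2\textstyle\sum_ac_a^2}.\tag{6}$$

For (a), there are $m$ pieces, each with $c_a=1/m$.

For (b), use the norm $\|w\|=\sum_j|w_j|$. By the Hessian bound, one SGD step is Lipschitz in this norm with constant at most

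$$1+\alpha m\,(m\cdot B/m^2+B/m)=1+2\alpha B.$$

Training therefore amplifies a difference by at most $e^{2Bt}$, and $h_w$ is $(B/m)$-Lipschitz in this norm. There are two kinds of pieces:

- Changing one initial unit changes $w$ by at most $1$, so $c_a\le Be^{2Bt}/m$.
- Changing one sampled index changes the next iterate by at most $2\alpha Bm$, so $c_a\le2\alpha B^2e^{2Bt}$.

With $m$ pieces of the first kind and $T$ of the second, $\sum_ac_a^2\le B^2e^{4Bt}(1/m+4B^2\alpha t)$. Substitute this into (6). ∎

### A.5 Attack and retrain (Theorem 5)

Start from $\delta=0$, and let $\theta$ denote the model trained on the current $S+\delta$. Call the oracle on every $z_i$. If it returns a $u$ with $h_\theta(z_i+u)\ge h_\theta(z_i+\delta_i)+3\beta$ for some $i$, replace that one $\delta_i$ by $u$ and retrain. Otherwise stop; every $\delta_i$ is then within $4\beta$ of optimal.

Let $\Phi(\delta)$ be the minimum of the training objective on $S+\delta$. Consider an update from $\delta$ to $\delta'$, with new model $\theta'$. The objective of $\theta'$ on $S+\delta$ is at least $\Phi(\delta)$, so by stability

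$$\Phi(\delta')\ge\Phi(\delta)+h_{\theta'}(z_i+u)-h_{\theta'}(z_i+\delta_i)\ge\Phi(\delta)+3\beta-2\beta.$$

Any two values of $\Phi$ differ by at most $n$, so there are at most $n/\beta$ updates. ∎

### A.6 Hardness (Theorem 6)

**Existence.** Apply Theorem 1 with $P=2d$ and the loss $1-2yf_\theta$ clipped to $[0,1]$. The training loss is always zero. Each class consists of more than $2d$ identical examples, so one of them is not exceptional. The robust loss is therefore zero on both classes.

**The source problem.** We reduce from the following PPAD-hard problem ([CD09], after piecewise-linear interpolation). We are given a polynomial-time computable $\Lambda$-Lipschitz map $F:[0,1]^2\to[0,1]^2$ and $\eta\in(0,1/16]$, with $\Lambda$ and $\eta$ written in binary. We must find $p$ with $\|F(p)-p\|_\infty\le2\eta$.

We may assume that $F$ takes values in $[1/4,3/4]^2$. To arrange this, rescale the instance to that square, precompose with the projection onto it, and halve $\eta$.

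**Rounding two coordinates.** If $F(p)\ne p$, let $r(p)$ be the point where the ray from $F(p)$ through $p$ leaves the unit square. Define

$$\rho(p)=p+\min\{1,\|F(p)-p\|_\infty/\eta\}\,(r(p)-p),$$

with $\rho(p)=p$ at fixed points of $F$. This map fixes the boundary of the square, and it sends $p$ to the boundary unless $\|F(p)-p\|_\infty<\eta$. The local Lipschitz constant of $r$ is $O((1+\Lambda)/\|F(p)-p\|_\infty)$, so $\rho$ is $O((1+\Lambda)/\eta)$-Lipschitz.

Extend $\rho$ to $\mathbb R^2$ by $\rho(p+a)=\rho(p)+a$ for $a\in\mathbb Z^2$. The extension fixes every point that has an integer coordinate.

**Rounding the dataset.** Let $u_i\in\mathbb R^d$ be the last $d$ coordinates of $\delta_i$, and let $v=8\sqrt d\,(u_1,\dots,u_n)\in\mathbb R^{nd}$. Apply $\rho$ to every pair of coordinates in turn, and call the result $v^*$. It depends continuously on $\delta$. A coordinate never changes once it is an integer, so:

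- (i) each $v_j^*$ lies in $[\lfloor v_j\rfloor,\lceil v_j\rceil]$;
- (ii) unless some step meets a point with $\|F(p)-p\|_\infty<\eta$, at most one coordinate of $v^*$ is not an integer.

**The learner.** For $w\in\mathbb Z^{nd}$, let $\lambda_w$ be $2-2\|v^*-w\|_1$ clipped to $[0,1]$. Distinct lattice points whose coordinate sums have the same parity are at $\ell_1$ distance at least 2. So at most one $w$ of each parity has $\lambda_w>0$. Such a $w$ is easy to find, since it differs from a nearest lattice point in at most one coordinate.

If $\lambda_w>0$, then (i) gives $\|w-v\|_\infty\le1$. The blocks $\hat u_1,\dots,\hat u_n$ of $w/(8\sqrt d)$ therefore satisfy $\|\hat u_i-u_i\|_2\le1/8$ and $\|\hat u_i\|_2\le5/8$.

For a uniform $a\in\{\pm1/\sqrt d\}^d$, Hoeffding's inequality gives $\Pr[\langle a,\hat u_i\rangle>1/8]\le e^{-d/50}$. Since $n\le e^{d/100}$, the method of conditional expectations finds a unit vector $a_w$, depending only on $w$, with $\langle a_w,\hat u_i\rangle\le1/8$ for all $i$. The learner outputs

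$$\theta_b=\sum_{w\text{ of parity }b}\lambda_wa_w,\qquad b\in\{0,1\}.$$

This output is Lipschitz in $\delta$, with a constant at most exponential in a polynomial of the instance size. It can therefore be computed to any number of bits in polynomial time.

**The learner fits its data.** We have $\langle\theta_b,u_i\rangle\le1/4$ for all $b$ and $i$. Both ReLUs vanish on the training set, so every training example has margin at least $1/2$.

**A robustified dataset solves the source problem.** Suppose at most one coordinate of $v^*$ is not an integer. Then a nearest lattice point has $\lambda_w=1$, so some $\theta_b$ is a unit vector. The perturbation $(0,\theta_b/2)$ gives $f_\theta\le1-8\cdot\frac14<0$ on every positive example, and the robust error is at least $1/2$.

So if the robust error is below $1/2$, then by (ii) one of the rounding steps met a point $p$ with $\|F(p)-p\|_\infty<\eta$. Simulating the steps with polynomially many bits locates $p$ to within $\eta/(1+\Lambda)$. This gives a point $p'$ with $\|F(p')-p'\|_\infty\le2\eta$. ∎
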